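# A Note on Semivariance with a Stop Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Markowitz and Zhou (2006) proved that single-period mean–semivariance efficient portfolios always exist, although with continuous trading they generally do not. We show that one stop order can destroy existence. Consider a frictionless Black–Scholes market with one stock, of volatility $\sigma$ and Sharpe ratio $\theta>0$. A position of unrestricted size is opened at time 0 and closed at a stopping time no later than $T$. If $\theta\sqrt T$ and $\sigma\sqrt T$ are at most $1/30$, then *no* expected payoff above the riskless one admits an efficient strategy, and we find the infimum in closed form. Non-existence persists for any horizon and any number of periods, with one exit order per period, provided the last period is this short. In the single-period model existence returns for long horizons and, when $\sigma\sqrt T\le1/30$, as soon as $\theta\sqrt T\ge1/6$. For sufficiently short horizons, the order of the lower partial moment at which existence is lost lies between $5/3$ and $2$.

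KEY WORDS: semivariance, below-mean, stop-loss order, optimal stopping, attainability, downside risk

# 1 Introduction

Whether the below-mean semivariance of Markowitz (1959) can be minimized depends on how the investor may trade. If finitely many securities with finite variances are bought and held, a minimizer exists whenever the problem is feasible (Jin, Markowitz and Zhou 2006). If the portfolio is revised continuously, the infimum is in general not attained (Jin, Yan and Zhou 2005). It is natural to ask how much freedom can be granted before the first conclusion gives way to the second.

We grant only the right to close the position early. For a Black–Scholes stock held over a short period, this is enough to make the efficient frontier unattainable at every target above the riskless payoff. The same holds over any horizon if the portfolio is reset at fixed dates, an exit order is allowed in each period, and the last period is short. A trading day counts as short whenever the annual Sharpe ratio and volatility are at most $0.5$.

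The mechanism is a large position protected by a tight stop-loss. It loses a fixed amount with high probability and occasionally wins a great deal. As the position grows, its ratio of mean to semideviation tends to a limit, which is about $1.596\,\theta\sqrt T$ for small $T$. Buying and holding gives about $1.414\,\theta\sqrt T$. The work lies in proving that no exit rule, however it depends on the path, reaches the limit. Since the gap closes as the position grows, this requires an estimate that is exact at leading order and has the right sign at the next.

Storing the mean in a rare event is also the idea behind the theorem of Jin, Yan and Zhou (2005), who use continuous trading in a complete market to replicate the required payoffs. Gao, Zhou, Li and Cao (2017) restore existence in that setting by capping terminal wealth. Static semivariance models are treated by Cesarone, Corradini and Giunta (2026). The closest work on stopping is the mean–*variance* selling problem of Pedersen and Peskir (2016) and Johnson, Pedersen and Peskir (2024), where the holding is fixed and optimal rules are found. We know of no earlier treatment of attainability for semivariance when the size and the exit time of a position are both chosen. Our tools are classical: square-root boundaries go back to Shepp (1969), and the proof of inequalities by superharmonic majorants is described in Peskir and Shiryaev (2006).

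Section 2 sets up the models, and section 3 proves the two estimates on which everything rests. Section 4 gives the results on non-existence and existence. Other downside risk measures are taken up in section 5.

# 2 Models

Let $W$ be a Brownian motion with its augmented filtration $(\mathcal F_t)$. In units of the riskless bond, the stock price is
$$S_t=\exp\big(\sigma W_t+(\mu-\sigma^2/2)t\big),\qquad \mu=\theta\sigma,\quad \theta,\sigma>0 .$$
Borrowing is unlimited, and orders are executed at the current price without cost. The initial budget then plays no role, so we work with gains. Fix a target gain $z>0$ and write $x^\pm=\max(\pm x,0)$.

In the single-period model the investor chooses an amount $x\in\mathbb R$ and a stopping time $\tau\le T$:
$$\begin{aligned}&\text{minimize}&&E\big[((G-z)^-)^2\big],\qquad G=x(S_\tau-1),\\&\text{subject to}&&EG=z.\end{aligned}\tag{1}$$

In the multi-period model, dates $0=t_0<\dots<t_N=T$ are given. A strategy consists of $\mathcal F_{t_{j-1}}$-measurable amounts $x_j$ and stopping times $\tau_j\in[t_{j-1},t_j]$. Its gain process is $G_t=\sum_jx_j(S_{\tau_j\wedge t}/S_{t_{j-1}\wedge t}-1)$, and the problem is
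$$\begin{aligned}&\text{minimize}&&E\big[((G_T-z)^-)^2\big],\\&\text{subject to}&&E|G_T|<\infty,\quad EG_T=z.\end{aligned}\tag{2}$$
Both problems have feasible strategies of finite risk. Call a period of length $\Delta$ *short* if
$$\theta\sqrt\Delta\le1/30\quad\text{and}\quad\sigma\sqrt\Delta\le1/30 .$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $J(\xi)=\varphi(\xi)+\xi\Phi(\xi)$, $b=\theta+\sigma/2$ and $\nu=\theta-\sigma/2$. To a period of length $\Delta$ we attach the constants
$$\Gamma=1+2\theta\int_0^\Delta e^{\mu t}\frac{J(b\sqrt t)}{\sqrt t}\,dt=\frac2\sigma\Big[be^{\mu\Delta}\Phi(b\sqrt\Delta)-\nu\Phi(\nu\sqrt\Delta)\Big],\qquad L=\frac\Gamma{\Gamma-1}.$$
The two expressions for $\Gamma$ agree at $\Delta=0$ and have the same derivative. Since $J(\xi)>\xi$, we have $\Gamma>e^{\mu\Delta}$.

# 3 Two Lemmas

Brownian scaling turns a period of length $\Delta$ into one of length 1. It replaces $(\theta,\sigma)$ by $(\theta\sqrt\Delta,\sigma\sqrt\Delta)$ and leaves $\Gamma$ unchanged. We use this normalization throughout this section and, unless stated otherwise, in later proofs.

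Set $m=\Gamma-1$, $M=m/\theta$, $\varphi_0=\varphi(0)$ and $m_0=4\varphi_0=1.5957\ldots$. Since $J'=\Phi$ and $J''=\varphi$,
$$\varphi_0+\xi/2\le J(\xi)\le\varphi_0+\xi/2+\varphi_0\xi^2/2,\qquad m_0+b\le M\le e^\mu(m_0+b+0.266\,b^2).\tag{3}$$

For any price level $R>0$, the process $y_t=(S_t/R-1)/\sigma$ solves
$$dy_t=v_t(\theta\,dt+dW_t),\qquad v=1+\sigma y>0 .$$
Write $u=1-t$ for the remaining time and $\mathcal L=-\partial_u+\theta v\,\partial_y+\frac12v^2\partial_{yy}$. Let $\zeta$ be the first time $y_t$ hits 0. For a starting point $y\ge0$ define
$$A(u,y)=E_y\int_0^{u\wedge\zeta}v_t\,dt,\qquad B(u,y)=E_y(u-\zeta)^+ .$$
Then $\mathcal LA=-v$ and $\mathcal LB=0$ for $y>0$, while $A(u,0)=0$ and $B(u,0)=u$.

**Lemma 3.1** *The following hold.*

(i) *$A_y(u,0+)\le M\sqrt u$ and $B_y(u,0+)\le-(m_0-\sigma/2)\sqrt u$ for $0<u\le1$.*

(ii) *$0<A(1,y)<My$ for $y>0$.*

(iii) *For $0<\varepsilon<1$, let $\tau_\varepsilon=1\wedge\inf\{t:S_t=1-\varepsilon\}$. Then $ES_{\tau_\varepsilon}=1+\varepsilon(\Gamma_\varepsilon-1)$, where $1<\Gamma_\varepsilon<\Gamma$ and $\Gamma-\Gamma_\varepsilon=O(\varepsilon)$.*

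*Proof.* The process $w_t=\sigma^{-1}\log v_t$ is a Brownian motion with drift $\nu$. Let $\pi_\alpha(t,w)$ be the probability that a Brownian motion with drift $\alpha$, started at $w$, stays positive until time $t$. Girsanov's theorem gives
$$A=v\int_0^ue^{\mu t}\pi_b(t,w)\,dt,\qquad B=\int_0^u(1-\pi_\nu(t,w))\,dt .$$
By the reflection principle,
$$\partial_w\pi_\alpha(t,w)=\frac{2e^{-2\alpha w}}{\sqrt t}\big[\varphi(\xi)+\alpha\sqrt t\,\Phi(\xi)\big],\qquad\xi=\frac{\alpha t-w}{\sqrt t}.$$
At $w=0$ this equals $2J(\alpha\sqrt t)/\sqrt t$. Since $e^{\mu t}J(b\sqrt t)$ increases with $t$, we get $A_y(u,0+)\le M\sqrt u$, with equality at $u=1$. By (3), $-B_y(u,0+)\ge m_0\sqrt u+\nu u$. This proves (i).

The bracket above is increasing in $\xi$ for $\xi\le\alpha\sqrt t$, and $2b>\sigma$. Hence $\partial_w\pi_b(t,w)<e^{-\sigma w}\partial_w\pi_b(t,0)$ for $w>0$. Integrating in $w$ gives $v\,\pi_b(t,w)<y\,\partial_w\pi_b(t,0)$, and (ii) follows.

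For (iii) take $R=1-\varepsilon$, so that $y_0=\varepsilon/(\sigma(1-\varepsilon))$. As $Ey_{1\wedge\zeta}=y_0+\theta A(1,y_0)$, the formula holds with $\Gamma_\varepsilon=1+\theta A(1,y_0)/y_0$. The first derivatives of $A$ and $B$ are bounded near $y=0$, and so are $A_{yy}$ and $B_{yy}$, by the differential equations. This gives the error bound. $\square$

The second lemma says that in a short period the limit $\varepsilon\to0$ is strictly better than every exit rule.

**Lemma 3.2** *Suppose $\theta,\sigma\le1/30$. Let $y_0>-1/\sigma$, let $\tau\le1$ be a stopping time, and put*
$$k=Ey_\tau,\qquad Q=E[(y_\tau^-)^2],\qquad\ell=(k-\Gamma y_0)/m .$$
*If $k\ge0$, $k>y_0$ and $\ell\ge0$, then $Q>0$ and $Q\ge\ell^2(1+\ell/50)$.*

*Proof.* By (3), $1.5957\le M\le1.65$, and so $m/\Gamma\le0.0522$. Put $e_1=(e^\mu-1)/\mu\le1.0006$. Then
$$g:=\frac{k-y_0}\theta=M(\ell+y_0),\qquad0<g=E\int_0^\tau v_t\,dt\le e_1(1+\sigma y_0).$$
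From $k\ge0$ we obtain
$$y_0^-\le m\ell/\Gamma\le0.0522\,\ell.\tag{4}$$
Consequently $M\ell\le e_1+My_0^-\le e_1+0.0522M\ell$, which gives $\ell\le2/3$.

For $c>0$ let $U(y)=y/\theta-c(y^-)^2$. Then $\mathcal LU=v$ for $y>0$, and
$$\mathcal LU=v(1+2c\theta|y|)-cv^2\qquad\text{for }y<0.\tag{5}$$

*Step 1: constants.* Let $c\ge M$. Put $K=1.13$, $\lambda=1.579\le m_0-\sigma/2$ and $d=c-K>0.46$. Define $\beta>0$ by
$$d\big[\beta(2+\beta^2)+\lambda\beta^2(1+\beta^2/3)\big]=M .$$
We have $M/d\le M/(M-K)<3.43$, and the bracket exceeds $3.49$ at $\beta=0.82$. Thus $\beta<0.82$.

For $\xi\le0$ let $\eta(\xi)=d(s^2+\beta s^3/3)$, where $s=(\xi+\beta)^+$. Then
$$V:=\eta(0)=d\beta^2(1+\beta^2/3),\qquad\eta'(0)=d\beta(2+\beta^2)=M-\lambda V .$$
The definition of $\beta$ and the inequality $V\le\beta\eta'(0)/2$ yield
$$d\beta\le\frac M{2+\lambda\beta},\qquad d\beta^2\le V\le\frac{\beta M}{2+\lambda\beta}\le0.42 .$$
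In particular $V\to0$ as $c\to\infty$. We also claim that
$$1+2c\theta\beta\le K(1-\sigma\beta).\tag{6}$$
Since $c=d+K$, it suffices that $1+0.11/(2+\lambda\beta)\le1.13(1-\beta/10)$. The left side is convex in $\beta$, the right side is linear, and the inequality holds at $\beta=0$ and $\beta=0.82$.

*Step 2: a supermartingale.* Define $H(0,\cdot)=0$ and, for $0<u\le1$,
$$H(u,y)=\begin{cases}A(u,y)+VB(u,y),&y\ge0,\\[2pt]u\,\eta(y/\sqrt u)+\frac d2\,u\,\big((y+\beta)^-\big)^2,&y\le0.\end{cases}$$
This function is nonnegative, continuous and piecewise smooth, and it is $C^1$ in $y$ except at $y=0$. There Lemma 3.1(i) gives
$$H_y(u,0+)\le(M-\lambda V)\sqrt u=H_y(u,0-).\tag{7}$$
We check that $\mathcal L(U+H)\le0$ on each piece. Equality holds for $y>0$.

If $-\beta\sqrt u<y<0$, put $s=y/\sqrt u+\beta$. Then
$$H_u=\eta+(\beta-s)\eta'/2\ge d\beta s,\qquad H_y=d\sqrt u\,(2s+\beta s^2),\qquad H_{yy}=2d(1+\beta s).$$
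Using (5), $v\le1$ and $d\beta s\le2K$, we find
$$\mathcal L(U+H)\le-Kv^2+v\big[1+\theta\sqrt u\,(2c\beta-2Ks+d\beta s^2)\big]\le v(1+2c\theta\beta-Kv).$$
This is nonpositive by (6), because $v\ge1-\sigma\beta$.

If $-\beta<y<-\beta\sqrt u$, then $H=0$, and the same final bound follows from (5) and $c\ge K$.

If $y<-\beta$, put $r=|y|-\beta$, so that $1-\sigma\beta=v+\sigma r$. Here $\mathcal LH\le\frac d2(v^2-r^2)$. By (5) and (6),
$$\mathcal L(U+H)\le-\tfrac d2(v^2+r^2)+(K\sigma+2c\theta)vr\le0,$$
since $K\sigma+2c\theta\le K/10+d/15<d$.

Now apply the Itô–Tanaka formula to $U(y_t)+H(1-t,y_t)$. The local time term is nonincreasing by (7), and the stochastic integral is a martingale because its integrand has polynomial growth. Hence
$$g-cQ\le H(1,y_0)-c(y_0^-)^2.\tag{8}$$
For $y_0>0$ the right side is at most $A(1,y_0)+V<My_0+V$. For $y_0\le0$ it is at most $V+\eta'(0)y_0$, because $H_{yy}\le2(d+d\beta^2)\le2c$ on the negative half-line. In both cases
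$$M\ell-cQ\le V(1+\lambda y_0^-).\tag{9}$$

*Step 3: the case $\ell=0$.* Here $y_0=g/M>0$. If $Q=0$, letting $c\to\infty$ in (8) gives $My_0\le A(1,y_0)$, contrary to Lemma 3.1(ii).

*Step 4: the case $0<\ell\le1/2$.* Take $c=M/(2\ell)\ge M$. Computing $\eta'(0)^2-4dV$ from the two expressions for $\eta'(0)$ gives
$$\frac{M^2}4-dV=\frac{\lambda MV}2+\frac{V^2}4\Big[\frac{8/3+\beta^2}{(1+\beta^2/3)^2}-\lambda^2\Big].$$
The bracket decreases in $\beta$ and lies in $[-0.27,\,0.18]$ for $\beta\le0.82$. Therefore
$$\frac{M^2}4-dV\ge V\Big(\frac{\lambda M}2-0.03\Big),\qquad\frac{M^2}4\le V(d+1.33)\le2cV .$$
Multiply (9) by $c$ and use (4). The first of these bounds then gives
$$c^2Q-\frac{M^2}4\ge\frac{M^2}4-dV-KV-\frac{\lambda MV}2\,\frac m\Gamma\ge V\Big(\frac{\lambda M}{2\Gamma}-1.16\Big)\ge0.036\,V,$$
where we used $\Gamma/M=1/M+\theta\le0.6601$. By the second bound, $Q\ge\ell^2(1+0.018/c)\ge\ell^2(1+\ell/50)$.

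*Step 5: the case $1/2<\ell\le2/3$.* Now take $c=1$ in $U$. By (5), $U(y_t)$ is a submartingale, so
$$Q\ge E[(y_1^-)^2]+g-e_1(1+\sigma y_0).$$
Let $j=E[S_1W_1^-]=e^\mu J(-\sigma)$. By (3), $0.38\le j\le0.4$ and $(j-\varphi_0)/\sigma\le-\frac12+0.4b$. Since $(y_1^-)^2\ge-2y_1W_1^--(W_1^-)^2$,
$$E[(y_1^-)^2]\ge-2\Big(\frac{j-\varphi_0}\sigma+jy_0\Big)-\frac12\ge\frac12-0.8b-2jy_0 .$$
It follows that
$$Q\ge\tfrac12-e_1-0.8b+M\ell+(M-2j-\sigma e_1)y_0 .$$
The coefficient of $y_0$ lies in $(0,0.89]$. With (4), $M\ge m_0+b$ and $b\le0.05$, we obtain $Q\ge1.599\,\ell-0.541$. This exceeds the convex function $\ell^2+\ell^3/50$ at $\ell=1/2$ and at $\ell=2/3$, hence also between them. $\square$

**Remark 3.1** Taking $y_0=0$, letting $\theta,\sigma\to0$ and rescaling gives
$$E\tau<\sqrt{8T/\pi}\;\|W_\tau^-\|_2$$
for every stopping time $\tau\le T$ that is not identically zero. Stopping at the level $-\varepsilon$, with $\varepsilon\to0$, shows that the constant is best possible.

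# 4 Main Results

We begin with the single-period model.

**Theorem 4.1** *If $[0,T]$ is short, then for every $z>0$ the infimum in (1) equals $z^2L^2$ and is not attained. Every feasible $(x,\tau)$ has $x>0$ and*
$$E\big[((G-z)^-)^2\big]\ge z^2L^2\Big(1+\frac{zL}{50\,\sigma\sqrt T\,(x+z)}\Big).$$
*The order $1/x$ of the excess risk cannot be improved as $x\to\infty$.*

*Proof.* Since $ES_\tau\ge1$, feasibility forces $x>0$. Take $R=ES_\tau=1+z/x$. Then $G-z=\sigma(x+z)y_\tau$, $Ey_\tau=0$ and $y_0=-z/(\sigma(x+z))$. Lemma 3.2 applies with $\ell=L|y_0|$ and gives the inequality.

Conversely, $\tau_\varepsilon$ is feasible with $x=z/(\varepsilon(\Gamma_\varepsilon-1))$, and then
$$(G-z)^-\le x\varepsilon+z=\frac{z\Gamma_\varepsilon}{\Gamma_\varepsilon-1}=zL+O(1/x).\tag{10}$$
This proves the remaining assertions. $\square$

**Remark 4.1** The theorem holds for any class of exit rules that contains all stop-loss orders at fixed prices. For a *finite* menu of rules, each $S_\tau$ may be regarded as a security, and Theorem 4.1 of Jin, Markowitz and Zhou (2006) yields a minimizer. A single real parameter, the stop price, is thus enough to defeat that conclusion.

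With several periods, the horizon no longer needs to be short.

**Theorem 4.2** *If the last period $[t_{N-1},t_N]$ is short, then (2) has no optimal solution, whatever $T$, the earlier dates and $z>0$ may be.*

*Proof.* We use the absence of arbitrage in the following form: a nonnegative gain from finitely many trades at stopping times bounded by $T$ is zero almost surely. This is the easy half of the theorem of Dalang, Morton and Willinger (1990), as $S$ is a martingale under an equivalent measure. Write $X_t=G_t-z$.

*Step 1: surplus mean can be used to reduce risk.* Suppose a strategy has $0<EX_T<\infty$ and $E[(X_T^-)^2]<\infty$. Let $\rho$ be the first zero of $X$, with $\rho=\infty$ if there is none. For $s\in(t_{j-1},t_j]$, the event $\rho=s$ forces $S_s$ to take an $\mathcal F_{t_{j-1}}$-measurable value. So $\rho$ has no finite atom.

On $\{\rho\le s\}$, close the position at $\rho$ and trade no further. This is an allowed strategy, and it replaces $X_T$ by $X_T1_{\{\rho>s\}}$. The new mean is continuous in $s$, positive at $s=0$ and nonpositive at $s=T$. Choose $s$ so that it is zero.

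The discarded gain $X_T1_{\{\rho\le s\}}$ has positive mean, so by absence of arbitrage it is negative with positive probability. The new strategy is therefore feasible, and its value of $E[(X_T^-)^2]$ is strictly smaller.

*Step 2: the last period.* Suppose an optimal strategy exists. Put $\mathcal G=\mathcal F_{t_{N-1}}$, $X'=X_{t_{N-1}}$, and
$$k=E[X_T\mid\mathcal G],\qquad q=E[(X_T^-)^2\mid\mathcal G],\qquad D=\{k\ge0\}\setminus\{k=X'=0\}.$$
If $P(D)=0$, then $Ek=0$ forces $k=X'=0$ almost surely. Thus $G_{t_{N-1}}=z$, an arbitrage. Hence $P(D)>0$.

Normalize the last period, and let $\Gamma$ and $\Gamma_\varepsilon$ refer to it. Given a $\mathcal G$-measurable $h\ge0$ with $X'+h\ge0$, we may invest $(X'+h)/\varepsilon$ with a stop at the fraction $1-\varepsilon$ of the opening price. By Lemma 3.1(iii), the resulting $\tilde X_T$ satisfies
$$\tilde X_T\ge-h,\qquad E[\tilde X_T\mid\mathcal G]=\Gamma_\varepsilon X'+(\Gamma_\varepsilon-1)h.\tag{11}$$
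We make such changes only on events of $\mathcal G$ where $k$ and $X'$ are bounded, which preserves integrability.

Suppose first that $D\cap\{k<\Gamma X'\}$ has positive probability. There $X'>0$, and for small $\varepsilon$ we have $\Gamma_\varepsilon X'>k$ on a subset of positive probability. Using (11) with $h=0$ on this subset raises the mean without raising the risk. Step 1 then contradicts optimality.

Otherwise $k\ge\Gamma X'$ almost surely on $D$. There $k>X'$, and so $x_N>0$. Also $X'<x_N$, since the reverse inequality would give $k\le e^\mu X'<\Gamma X'$. Define $y$ from the price relative to its opening value, with $R=1-X'/x_N>0$. Then $X_T$ is the positive $\mathcal G$-measurable multiple $\sigma x_NR$ of the stopped value of $y$. Lemma 3.2, applied conditionally on $\mathcal G$, gives
$$q>h_0^2\quad\text{on }D,\qquad h_0=\frac{k-\Gamma X'}{\Gamma-1}.$$
Let $h_\varepsilon=(k-X')/(\Gamma_\varepsilon-1)-X'$. On $D$ we have $h_\varepsilon\ge h_0\ge0$, $X'+h_\varepsilon>0$ and $h_\varepsilon\to h_0$. For small $\varepsilon$, the event $D\cap\{h_\varepsilon^2<q\}$ has positive probability. Using (11) with $h=h_\varepsilon$ there leaves the conditional mean equal to $k$ and strictly lowers the risk. This is again a contradiction. $\square$

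We return to the single-period model and show that a restriction on the length of the period is necessary. With section 5 in view, we allow any exponent $p>1$. For $\tau\not\equiv0$ define
$$r_p(\tau)=\frac{\|(S_\tau-ES_\tau)^-\|_p}{ES_\tau-1}.$$
The feasible strategy with exit time $\tau$ has $E[((G-z)^-)^p]=(z\,r_p(\tau))^p$.

**Theorem 4.3** *Let $\theta,\sigma,T,z>0$ and $p>1$. Problem (1), with the exponent 2 replaced by $p$, has an optimal solution if and only if $r_p(\tau)\le L$ for some $\tau\not\equiv0$.*

*Proof.* The bound (10) holds for a period of any length, so $r^*:=\inf r_p\le L$. This proves necessity, and also sufficiency when $r^*=L$. Assume $r^*<L$. Take a minimizing sequence $\tau_n$ with $k_n=ES_{\tau_n}\to k\in[1,e^\mu]$.

We first show that $k>1$. Suppose not, and define $y$ with $R=k_n$. Then $y_0=-a_n\to0$, $Ey_{\tau_n}=0$ and $\|y_{\tau_n}^-\|_p=r_p(\tau_n)a_n$. Let $q=\min(p,2)$. On $y<0$,
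$$\mathcal L\big(e^{-Cu}|y|^q\big)=e^{-Cu}|y|^{q-2}\Big[Cy^2-q\theta v|y|+\tfrac12q(q-1)v^2\Big].$$
Since $v+\sigma|y|=1$, this is bounded below by a positive constant when $C$ is large. Itô's formula for $e^{-Cu}(y^-)^q$ therefore gives
$$D_n:=E\int_0^{\tau_n}1_{\{y_t<0\}}\,dt=O(a_n^q)=o(a_n).$$

Next let $F=A$ for $y\ge0$ and $F=My$ for $y<0$. Then $F\ge-My^-$, the kink of $F$ at 0 is concave by Lemma 3.1(i), and $\mathcal L(y/\theta+F)\le\Gamma1_{\{y<0\}}$. Hence
$$-ME y_{\tau_n}^-\le-\Gamma a_n/\theta+\Gamma D_n .$$
Thus $Ey_{\tau_n}^-\ge La_n-o(a_n)$, contradicting $r^*<L$. So $k>1$.

We now use the compactness theorem of Baxter and Chacon (1977). It provides a subsequence and a measurable family $(\tau^\alpha)_{\alpha\in[0,1]}$ of stopping times in $[0,1]$ such that $EZ_{\tau_n}\to\int_0^1EZ_{\tau^\alpha}\,d\alpha$ for every continuous process $Z$ with $E\sup_{t\le1}|Z_t|<\infty$. Apply it to $\Psi(S_t)$, where $\Psi(s)=(s,((s-k)^-)^p)$. The mean of a random vector lies in the convex hull of its values, so there are finitely many stopping times $\tau^i$ and convex weights $w_i$ with
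$$\sum_iw_i\,E\Psi(S_{\tau^i})=\big(k,\ (r^*(k-1))^p\big).$$

By Blumenthal's law, each $\tau^i$ is either zero or almost surely positive. Let $w$ be the total weight of the zero times; $w<1$ because $k>1$. Let $\rho>0$ be the minimum of the other times. The $\sigma$-field $\mathcal F_\rho$ is atomless, as $W_\delta1_{\{\rho>\delta\}}$ is $\mathcal F_\rho$-measurable for each $\delta>0$. Lyapunov's convexity theorem yields a partition $(\Omega_i)$ in $\mathcal F_\rho$, indexed by the positive times, with
$$E[1_{\Omega_i}\Psi(S_{\tau^i})]=\frac{w_i}{1-w}\,E\Psi(S_{\tau^i}).$$
Set $\tau=\tau^i$ on $\Omega_i$ and $x=(1-w)z/(k-1)$. This strategy has mean $z$, and by convexity its risk is at most $(zr^*)^p$. $\square$

**Theorem 4.4** *Problem (1) has an optimal solution for every $z>0$ in each of the following cases:*

(i) *$L\ge(1+\mu T)/(\theta\sqrt{2T})$;*

(ii) *$\sigma\sqrt T\le1/30$ and $\theta\sqrt T\ge1/6$;*

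(iii) *$\theta$ and $\sigma$ are fixed and $T$ is sufficiently large.*

*Proof.* (i) Let $Z_t=e^{-\mu t}S_t$. By Itô's formula,
$$E[((Z_1-1)^-)^2]=\sigma^2\int_0^1E[Z_t^21_{\{Z_t<1\}}]\,dt\le\sigma^2\int_0^1\Phi(-\sigma\sqrt t/2)\,dt\le\frac{\sigma^2}2 .$$
Buying and holding therefore has $r_2\le\sigma/(\sqrt2(1-e^{-\mu}))\le(1+\mu)/(\sqrt2\,\theta)$. Now apply Theorem 4.3.

(ii) Condition (i) reads $1/M+\theta\ge(1+\mu)/\sqrt2$. For $\sigma\le1/30$ it follows from $1/M+0.9764\,\theta\ge0.7072$, which is clear if $\theta\ge3/4$. For $\theta\le3/4$, (3) gives $M\le1.616+1.29\,\theta$. The function $1/(1.616+1.29\,\theta)+0.9764\,\theta$ is increasing and exceeds $0.708$ at $\theta=1/6$.

(iii) We work in the original time scale. Let $\rho$ be the first time $S$ reaches a level $k>1$. Then $P(\rho<\infty)=k^{-\kappa}$, where $\kappa=(1-2\theta/\sigma)^+<1$. Fix $k$ so large that $1-k^{-\kappa}<(1-1/k)^2$.

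Let $\tau=T$ on $\{\rho\le s\}$ and $\tau=\rho\wedge T$ elsewhere. The mean $ES_\tau$ is continuous in $s$, less than $k$ at $s=0$, and equal to $e^{\mu T}$ at $s=T$. For large $T$, choose $s=s_T$ so that $ES_\tau=k$. Then $P(\rho\le s)\,e^{\mu(T-s)}\le1$ for every $s\le s_T$, which forces $s_T\to0$. Consequently
$$E[((S_\tau-k)^-)^2]\le k^2\big(P(\rho\le s_T)+P(\rho>T)\big)\to k^2(1-k^{-\kappa})<(k-1)^2 .$$
So $r_2(\tau)<1<L$ for large $T$, and Theorem 4.3 applies. $\square$

**Example 4.1** Let $\theta=0.4$ and $\sigma=0.2$, with time in years. For one position held for at most a year, (3) and Theorem 4.4(i) show that efficient strategies exist. For one position held for at most a trading day, $T=1/252$, there are none. Nor are there any, over any horizon, if a new position with an exit order may be opened each day.

**Remark 4.2** The constants $1/30$ and $1/6$ have not been optimized. We have not located the transition between them, nor shown that there is only one.

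# 5 Extensions to General Downside Risk

Replace the objectives in (1) and (2) by $Ef(G-z)$ and $Ef(G_T-z)$. The negative results extend to every penalty that is at least as convex as semivariance, in the following sense.

**Theorem 5.1** *Let $f(x)=\psi((x^-)^2)$, where $\psi:\mathbb R_+\to\mathbb R_+$ is convex and strictly increasing with $\psi(0)=0$. If the last period is short, then (2) with risk function $f$ has no optimal solution for any $z>0$. When $N=1$, the infimum equals $f(-zL)$.*

*Proof.* Buying and holding has bounded losses, so the infimum is finite. Step 1 in the proof of Theorem 4.2, and the first case of Step 2, use only that $f$ vanishes on $\mathbb R_+$ and is positive elsewhere. In the second case, Jensen's inequality gives
$$E[f(X_T)\mid\mathcal G]\ge\psi(q)>f(-h_0)\quad\text{on }D,$$
whereas the replacement (11) has conditional risk at most $f(-h_\varepsilon)\to f(-h_0)$. The value for $N=1$ follows in the same way from Theorem 4.1 and (10). $\square$

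This covers the lower partial moments $f(x)=(x^-)^p$ with $p\ge2$. Our last result shows that the exponent 2 cannot be lowered very far.

**Theorem 5.2** *For all $\theta,\sigma,T>0$ there is $p^*\in[1,\infty]$, independent of $z$, such that (1) with $f(x)=(x^-)^p$ has an optimal solution if $1<p<p^*$ and has none if $p>p^*$. For fixed $\theta$ and $\sigma$, and all sufficiently small $T$,*
$$5/3\le p^*\le2 .$$

*Proof.* Each $r_p(\tau)$ is nondecreasing in $p$, while $L$ does not depend on $p$. The first assertion therefore follows from Theorem 4.3. Theorem 4.1 gives $p^*\le2$ when the period is short.

As $T\to0$, we have $\theta\sqrt T\,L\to\sqrt{\pi/8}=0.626\ldots$ by (3). For the rule $\tau\equiv T$,
$$\theta\sqrt T\,r_{5/3}(T)\to\|W_1^-\|_{5/3}=0.618\ldots.$$
Hence $r_{5/3}(T)<L$ for small $T$, and Theorem 4.3 gives $p^*\ge5/3$. $\square$
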